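\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ham}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\DeclareMathOperator{\Ent}{Ent}

\title[HJB equations with critical stable noise]{Dimension-free regularity for HJB equations with critical cylindrical stable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hamilton-Jacobi-Bellman equations, cylindrical Cauchy noise, critical drift, H\"older estimates, relative entropy, optimal feedback}
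\subjclass[2020]{35R15, 93E20, 60G52 (primary); 35B65, 60H15 (secondary)}

\begin{document}

\begin{abstract}
We consider semilinear HJB equations in a Hilbert space, associated with a nonpositive self-adjoint operator with compact resolvent and with cylindrical stable noise, at the critical smoothing rate $1/t$. The basic example is the one-dimensional heat equation with cylindrical Cauchy noise. We prove a H\"older estimate for bounded measurable drifts of any size, with exponent and constant independent of the dimension. For bounded continuous initial data, and Hamiltonians that are Lipschitz in the gradient and H\"older in the state, we deduce that there is a unique mild solution and that its gradient is H\"older continuous at positive times. Our condition on the noise is necessary for these scale-invariant estimates. For bounded controls with quadratic cost, and bounded Lipschitz drift and running cost, we obtain a unique optimal control, in feedback form, on the given stochastic basis.
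\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $H$ be a real separable Hilbert space. We consider the controlled equation
\begin{equation}\label{state}
dX_s=(AX_s+F(X_s)+a_s)\,ds+dZ_s,\qquad s\in[t,T],\quad X_t=x\in H,
\end{equation}
and the problem of minimizing
\begin{equation}\label{cost}
J(t,x,a)=\E\bigg[\int_t^T\Big(g(X_s)+\frac12|a_s|^2\Big)ds+h(X_T)\bigg]
\end{equation}
over predictable controls with $|a_s|\le R$. The operator $A$ is self-adjoint and nonpositive, with compact resolvent, and $Ae_n=-\gamma_ne_n$ for an orthonormal basis $(e_n)_n$. The map $F$ is bounded and Lipschitz. The noise is
\begin{equation}\label{noise}
Z_t=\sum_n\beta_nZ^n_te_n,\qquad \beta_n>0,\qquad \sum_n\frac{\beta_n^\alpha}{1+\gamma_n}<\infty,
\end{equation}
where the $Z^n$ are independent L\'evy processes with $\E[e^{i\xi Z^n_t}]=e^{-t|\xi|^\alpha}$.

Dynamic programming leads to a Hamilton-Jacobi-Bellman (HJB) equation of the form
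\begin{equation}\label{hjb}
\partial_tu=L^{OU}u+\Ham(t,x,Du),\qquad u(0,\cdot)=h.
\end{equation}
Here $L^{OU}$ is the generator of the Ornstein-Uhlenbeck semigroup $(P_t)$ associated with $A$ and $Z$. In mild form the equation reads
\begin{equation}\label{mild}
u(t,x)=P_th(x)+\int_0^tP_{t-s}[\Ham(s,\cdot,Du(s,\cdot))](x)\,ds.
\end{equation}
Bondi, Gozzi, Priola and Zabczyk \cite{BGPZ} solved \eqref{mild} for the Hamiltonian of \eqref{state}--\eqref{cost}, assuming $\alpha\in(1,2)$ and $\beta_n\ge\bar C\gamma_n^{1/\alpha-\gamma}$ with $\gamma\in[1/\alpha,1)$. Their fixed point argument uses the estimate $\|DP_t\phi\|_0\le Ct^{-\gamma}\|\phi\|_0$ of \cite{PZ}. As in the Gaussian theory \cite{CDP,FGS}, it is the integrability of $t^{-\gamma}$ that makes the nonlinearity a perturbation.

The subject of this paper is the critical case $\gamma=1$. We only assume that
\begin{equation}\label{crit}
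\alpha\in[1,2]\qquad\text{and}\qquad\beta_n\ge\bar C(1+\gamma_n)^{\frac1\alpha-1}\quad\text{for all }n,
\end{equation}
for some $\bar C>0$. This includes the heat equation on a bounded interval driven by cylindrical Cauchy noise, that is, $\gamma_n=n^2$, $\beta_n=1$ and $\alpha=1$. Control and noise now have the same strength at all scales, and shortening the time interval gains nothing.

Our central result is Theorem \ref{thm_holder}. Under \eqref{crit}, every mild solution of $|\partial_tu-L^{OU}u|\le R|Du|+K$ satisfies
\begin{equation}\label{intro_holder}
|u(t,x)-u(t,y)|\le C\Big(\frac{|x-y|}{t}\Big)^\theta\big(\|u(0,\cdot)\|_0+Kt\big),\qquad t\in\,]0,T].
\end{equation}
The number $R$ is arbitrary, and $\theta>0$ and $C$ depend only on $R$, $\bar C$ and $T$. For instance, \eqref{intro_holder} applies to
\[
\partial_tu+\sum_{j=1}^d(-\partial_j^2)^{1/2}u=\langle b(t,x),Du\rangle\quad\text{in }\R^d,\qquad|b|\le R,
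\]
with the same $\theta$ and $C$ for every $d$. We draw three consequences.
\begin{enumerate}[(a)]
\item Let $h\in C_b(H)$, and let $\Ham$ be Lipschitz in the gradient and H\"older in $x$, in the sense of Hypothesis \ref{hyp_ham}. Convexity is not needed. Then \eqref{hjb} has a unique mild solution, and $t\|Du(t,\cdot)\|_0+t^{1+\vartheta}[Du(t,\cdot)]_\vartheta\le C(1+\|h\|_0)$ for some $\vartheta>0$ (Theorem \ref{thm_hjb}).
\item Among the noises \eqref{noise} with $\alpha\in(0,2]$, condition \eqref{crit} is necessary and sufficient both for \eqref{intro_holder} and for (a) (Theorem \ref{thm_sharp}).
\item If $h\in C_b(H)$ and $g$ is bounded and H\"older, the mild solution is the value function, up to time reversal. If $g$ is bounded and Lipschitz, there is exactly one optimal control, and it is a feedback (Theorem \ref{thm_control}). The proof includes, for these data, the fundamental formula announced in \cite{BGPZ}.
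\end{enumerate}
In \cite{BGPZ} the running cost is merely bounded and continuous. At the critical rate this does not give differentiability, even in dimension one (Remark \ref{rem_g}).

The model for \eqref{intro_holder} and (a) is the theorem of Silvestre \cite{Si} on Hamilton-Jacobi equations with the diffusion $(-\Delta)^{1/2}$ in $\R^d$; see also \cite{CV} for divergence-free drifts and \cite{CLD} for nonsymmetric kernels. We follow \cite{Si} in deriving the regularity of the gradient from a H\"older estimate for increments. The H\"older estimate of \cite{Si}, however, has constants that depend on $d$. Its proof works in balls of radius comparable to $t$, and uses the fact that one jump can reach any set of positive Lebesgue measure. Neither ingredient is available to us. The jumps of $Z$ are parallel to the axes, and for the heat equation above $|X_t|/t\to\infty$ in probability as $t\to0$ when $X_0=0$.

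For cylindrical Cauchy noise in $\R^d$, weak uniqueness with continuous drift is proved in \cite{CMP}, and gradient estimates with H\"older drift in \cite{CHZ}. Krylov estimates for finite-dimensional kinetic processes, which allow a large critical drift and jumps along the axes, appear in \cite{Kin}. In infinite dimensions, critical equations with Wiener noise and continuous drift are studied in \cite{Pr}. The preprint \cite{Sh}, also for Wiener noise, deals with the nonintegrable singularity through $L^2$ gradient bounds with respect to occupation measures. Control problems with jumps in Hilbert spaces are treated by viscosity methods in \cite{SZ}, and \cite{FSW} proves $C^{1,1}$ regularity in the Wiener case by means of semiconcavity and semiconvexity. We do not know of an earlier dimension-free H\"older estimate for cylindrical stable noise with a large critical drift.

The proof of \eqref{intro_holder} rests on an entropy bound for the controlled process observed at a \emph{random} time (Theorem \ref{thm_ent}). We absorb the control into the noise on dyadic windows approaching that time. The entropy cost of a window is governed by the change of the mean control from one window to the next. These changes are square summable on average over the observation time, for any bounded control and in any dimension. Changes of measure of this type are familiar from Harnack inequalities \cite{Wa}. The passage from square summability to a reverse entropy bound is inspired by the theory of Carleson conditions and BMO martingales \cite{FKP,Ka}. The entropy bound shows that any two controlled laws with nearby starting points overlap. A form of the Mineka coupling \cite{Mi,LW} then gives a decay of the modulus of continuity, with no localization in space.

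\begin{remark}
The sufficiency results use the noise only through Hypothesis \ref{hyp}. Hence they also apply to isotropic stable noises as in \cite{Bo}, provided that \eqref{crit} holds and the stochastic convolution is well defined; see Remark \ref{rem_iso}.
\end{remark}

\section{Preliminary material}

We fix $T>0$. The space $H$ may have finite or infinite dimension, and $\Pi_m$ is the orthogonal projection onto the span of the $e_n$ with $n\le m$. We write $\|\cdot\|_0$ for the supremum norm, $[\,\cdot\,]_\theta$ for the H\"older seminorm, and $u(t)$ for $u(t,\cdot)$.

The relative entropy of two probability measures is $\Ent(m|m')=\int\log\frac{dm}{dm'}\,dm$ if $m\ll m'$, and $+\infty$ otherwise. It is nonnegative and jointly convex, and it does not increase under measurable maps. On a Polish space it is jointly lower semicontinuous for weak convergence; see \cite{DE}. Mapping onto a two-point space gives, for every event $B$,
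\begin{equation}\label{ent_ineq}
m(B)\log\frac1{m'(B)}\le\Ent(m|m')+\log2.
\end{equation}

\subsection{Stable noise at the critical rate}

Let $(\Omega,\F,(\F_t),\PP)$ be a stochastic basis with the usual conditions. Except in Theorem \ref{thm_sharp}, the following is our standing assumption.

\begin{hypothesis}\label{hyp}\leavevmode
\begin{enumerate}[(i)]
\item $A$ is self-adjoint and $Ae_n=-\gamma_ne_n$, where $0\le\gamma_1\le\gamma_2\le\dots$, and $\gamma_n\to\infty$ if $\dim H=\infty$.
\item $Z=\sum_nZ^{(n)}e_n$ formally, where each vector $(Z^{(1)},\dots,Z^{(n)})$ is an $(\F_t)$-L\'evy process. The series
\[
Z_{A,t}=\sum_n\Big(\int_0^te^{-\gamma_n(t-s)}dZ_s^{(n)}\Big)e_n
\]
converges a.s.\ in $H$ for each $t$, and $Z_A$ is stochastically continuous.
\item There is $\kappa>0$ such that the laws $\mu_t^x$ of $e^{tA}x+Z_{A,t}$ satisfy
\begin{equation}\label{kappa}
\Ent(\mu_t^x|\mu_t^y)\le\kappa\,\frac{|x-y|^2}{t^2},\qquad x,y\in H,\quad t\in\,]0,T].
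\end{equation}
\end{enumerate}
\end{hypothesis}

We take a predictable version of $Z_A$ and set $P_t\phi(x)=\int\phi\,d\mu_t^x$. By (ii), the random variable
\[
W_{s,t}=Z_{A,t}-e^{(t-s)A}Z_{A,s}
\]
is independent of $\F_s$ and has law $\mu^0_{t-s}$.

\begin{lemma}\label{lem_stable}
Assume (i), \eqref{noise} and \eqref{crit}. Then Hypothesis \ref{hyp} holds with $\kappa=2(1+T)^2/\bar C^2$.
\end{lemma}

\begin{proof}
Property (ii) is proved in \cite[Proposition 4.2 and Theorem 4.4]{PZ} for $\alpha<2$, and is classical for $\alpha=2$. The finitely many zero eigenvalues do not affect it. The coordinates of $Z_{A,t}$ are independent and distributed as $c_n(t)Z_1^1$, where
\begin{equation}\label{cn}
c_n(t)=\beta_n\Big(\int_0^te^{-\alpha\gamma_ns}ds\Big)^{1/\alpha}.
\end{equation}
The law of $Z_1^1$ is a mixture of centered Gaussian laws with variance $2S$, where $\E[e^{-\lambda S}]=e^{-\lambda^{\alpha/2}}$. Integration in $\lambda$ gives $\E[S^{-1}]=\Gamma(1+2/\alpha)\le2$. By convexity and the formula for the entropy of a Gaussian shift,
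\begin{equation}\label{mixture}
\Ent(\mu_t^x|\mu_t^y)\le\sum_n\frac{e^{-2\gamma_nt}\langle x-y,e_n\rangle^2}{4c_n(t)^2}\,\E[S^{-1}].
\end{equation}
The integral in \eqref{cn} is at least $t/(1+\alpha\gamma_nt)$, so $c_n(t)\ge\beta_nt^{1/\alpha}/(1+\gamma_nt)$. Hence \eqref{crit} yields
\[
\frac{te^{-\gamma_nt}}{c_n(t)}\le\frac1{\bar C}(t+\gamma_nt)^{1-\frac1\alpha}(1+\gamma_nt)e^{-\gamma_nt}\le\frac{2(1+T)}{\bar C}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem_iso}
Let $Z^{(n)}_t=\beta_nB^n_{2S_t}$, where the $B^n$ are independent Brownian motions and $(S_t)$ is an independent $\alpha/2$-stable subordinator. Given $(S_t)$, the coordinates of $Z_{A,t}$ are independent Gaussian variables, and the $n$-th variance has the law of $2c_n(t)^2S_1$. Thus \eqref{mixture} still holds, and (i), (ii) and \eqref{crit} imply (iii).
\end{remark}

\subsection{The State Equation}

Let $\U_R$ be the set of predictable $H$-valued processes bounded by $R>0$. If $F$ is bounded and Lipschitz and $a\in\U_R$, then \eqref{state} has a unique predictable mild solution $X=X^{t,x,a}$, that is,
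\[
X_s=e^{(s-t)A}x+\int_t^se^{(s-\sigma)A}(F(X_\sigma)+a_\sigma)\,d\sigma+W_{t,s}.
\]
This follows from a pathwise contraction argument for $X-W_{t,\cdot}$, as in \cite[Lemma 2.2]{BGPZ}, and $F$ may also depend on time. After a time shift, $F(X)$ can be counted as part of the control. We therefore work mostly with
\[
Y_s^{x,a}=e^{sA}x+\int_0^se^{(s-\sigma)A}a_\sigma\,d\sigma+Z_{A,s}.
\]

\begin{lemma}\label{lem_tight}
Fix $x$ and $R$. The laws of $Y_s^{x,a}$, for $s\le T$ and $a\in\U_R$, are tight. Moreover $Y^{x,a}_s-Y^{x,a}_{s'}\to0$ in probability as $|s-s'|\to0$, uniformly in $s,s'\le T$ and $a$. Consequently, if $w$ is bounded and continuous, the functions $s\mapsto\E[w(s,Y_s^{x,a})]$ are equicontinuous.
\end{lemma}

\begin{proof}
The process $Z_A$ has the first two properties because it is stochastically continuous on a compact interval. The integral $I_s$ in the definition of $Y_s^{x,a}$ satisfies $|I_s|\le RT$ and $|I_s-\Pi_mI_s|\le R/\gamma_{m+1}$, so it lies in a fixed compact set. For $s'>s$ we have $|I_{s'}-e^{(s'-s)A}I_s|\le R(s'-s)$. Finally, $e^{\sigma A}$ tends to the identity uniformly on compact sets as $\sigma\to0$.
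\end{proof}

\section{The Control Problem and the notion of mild solution}

The value function of \eqref{state}--\eqref{cost} is $V(t,x)=\inf_{a\in\U_R}J(t,x,a)$, and the Hamiltonian is
\begin{equation}\label{ham}
\Ham(x,p)=g(x)+\langle F(x),p\rangle+\Psi(p),\qquad\Psi(p)=\min_{|\lambda|\le R}\Big[\langle\lambda,p\rangle+\frac12|\lambda|^2\Big].
\end{equation}
The minimum is attained only at $D\Psi(p)=-p\min(1,R/|p|)$, which is a Lipschitz function of $p$. When $g$ is bounded and H\"older, \eqref{ham} belongs to the following class.

\begin{hypothesis}\label{hyp_ham}
The map $\Ham\colon[0,T]\times H\times H\to\R$ is continuous. There are $L,K,M>0$ and $\eta\in(0,1]$ such that $|\Ham(t,x,0)|\le K$ and
\begin{align*}
|\Ham(t,x,p)-\Ham(t,x,q)|&\le L|p-q|,\\
|\Ham(t,x,p)-\Ham(t,y,p)|&\le M|x-y|^\eta(1+|p|).
\end{align*}
\end{hypothesis}

Since the gradient may be of order $1/t$ near the initial time, we impose the mild equation from every later time.

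\begin{definition}\label{def_mild}
Let $[t_0,t_1]\subset[0,T]$. A bounded continuous function $u$ on $[t_0,t_1]\times H$ is a \emph{mild solution with source $f$} if the following holds. The Fr\'echet derivative $Du$ exists for $t>t_0$. The maps $Du$ and $f$ are continuous on $]t_0,t_1]\times H$ and bounded on $[s,t_1]\times H$ for each $s>t_0$. Finally,
\begin{equation}\label{mild2}
u(t)=P_{t-s}u(s)+\int_s^tP_{t-\sigma}f(\sigma)\,d\sigma,\qquad t_0<s\le t\le t_1.
\end{equation}
A \emph{mild solution of \eqref{hjb}} is a mild solution on $[0,T]$ with source $\Ham(t,x,Du)$ and $u(0)=h$.
\end{definition}

Letting $s\to0$ in \eqref{mild2} gives \eqref{mild}, with an integral that converges as an improper integral at $0$. We next prove a Dynkin formula.

\begin{lemma}\label{lem_dynkin}
Let $u$ be a mild solution on $[t_0,t_1]$ with source $f$. Let $a\in\U_R$, $Y=Y^{x,a}$ and $t_0<t-s\le t\le t_1$. Then
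\[
u(t,x)=\E\bigg[u(t-s,Y_s)+\int_0^s\big(f(t-\sigma,Y_\sigma)-\langle Du(t-\sigma,Y_\sigma),a_\sigma\rangle\big)d\sigma\bigg].
\]
\end{lemma}

\begin{proof}
Let $s_i=is/n$. For $\sigma\in\,]s_i,s_{i+1}]$ put $\tilde Y_\sigma=e^{(\sigma-s_i)A}Y_{s_i}+W_{s_i,\sigma}$, so that $|\tilde Y_\sigma-Y_\sigma|\le Rs/n$. By \eqref{mild2} and independence,
\[
\E[u(t-s_i,Y_{s_i})]=\E\bigg[u(t-s_{i+1},\tilde Y_{s_{i+1}})+\int_{s_i}^{s_{i+1}}f(t-\sigma,\tilde Y_\sigma)\,d\sigma\bigg].
\]
Let $p_i$ be the mean of $Du(t-s_{i+1})$ on the segment from $\tilde Y_{s_{i+1}}$ to $Y_{s_{i+1}}$. Then
\[
u(t-s_{i+1},\tilde Y_{s_{i+1}})=u(t-s_{i+1},Y_{s_{i+1}})-\int_{s_i}^{s_{i+1}}\langle p_i,e^{(s_{i+1}-\sigma)A}a_\sigma\rangle\,d\sigma.
\]
We sum over $i$ and let $n\to\infty$. The integrands are uniformly bounded. For each $\sigma$ they converge in probability to those of the statement, because $Y$ is stochastically continuous.
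\end{proof}

The H\"older estimate will be proved for a class of functions that need not be continuous.

\begin{definition}\label{def_S}
A bounded Borel function $u$ on $[t_0,t_1]\times H$ belongs to $\Sc(R,K)$ if, for every $(t,x)$ and $\epsilon>0$, there is a control $a\in\U_R$, on some stochastic basis carrying a copy of $Z$, such that
\begin{equation}\label{classS}
\big|u(t,x)-\E[u(t-s,Y_s^{x,a})]\big|\le Ks+\epsilon\qquad\text{for all }s\in[0,t-t_0].
\end{equation}
\end{definition}

For example, suppose that $(X^x)_{x\in H}$ is a Borel Markov family of weak mild solutions of $dX=(AX+b(X))dt+dZ$, where $b$ is Borel and $|b|\le R$. Then $\E[\phi(X^x_t)]$ belongs to $\Sc(R,0)$ for every bounded Borel $\phi$. Taking $s=t-t_0$ in \eqref{classS} gives the maximum principle
\begin{equation}\label{maxp}
\|u(t)\|_0\le\|u(t_0)\|_0+K(t-t_0),\qquad u\in\Sc(R,K).
\end{equation}

\begin{lemma}\label{lem_S}
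A mild solution whose source satisfies $|f|\le R|Du|+K$ belongs to $\Sc(R,K)$.
\end{lemma}

\begin{proof}
Fix $t>t_0$, $x$ and $\epsilon$. By Lemma \ref{lem_tight} there is $s_*<t-t_0$ such that $\E[u(t-s,Y_s^{x,a})]$ varies by at most $\epsilon$ on $[s_*,t-t_0]$, for every $a\in\U_R$. Let $B>0$ bound $|f|+R|Du|$ on $[t-s_*,t]\times H$. Choose a compact set $\mathcal K$ with $\PP(Y_s^{x,a}\notin\mathcal K)\le\epsilon/B$ for all $s$ and $a$.

At each point of $[t-s_*,t]\times\mathcal K$ there is a vector $b$ with $|b|\le R$ and $|f-\langle Du,b\rangle|\le K$. The same vector gives the bound $K+\epsilon$ near that point. A finite Lipschitz partition of unity therefore produces a Lipschitz field $b\colon\R\times H\to H$ with $|b|\le R$ and
\[
|f-\langle Du,b\rangle|\le K+\epsilon\quad\text{on }[t-s_*,t]\times\mathcal K.
\]
Solve the state equation with drift $b(t-\sigma,\cdot)$ and set $a_\sigma=b(t-\sigma,Y_\sigma)$. Lemma \ref{lem_dynkin} and the choice of $s_*$ give \eqref{classS} with $(2T+1)\epsilon$ in place of $\epsilon$.
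\end{proof}

\section{An entropy bound for controlled processes}

Fix $r\in\,]0,T/2]$ and put $\delta_j=2^{-j}r$. The intervals $[i\delta_j,(i+1)\delta_j[$, $i\in\mathbb Z$, are said to be of generation $j$. For $t\in[r,2r[$, let $I_j(t)$ be the interval of generation $j$ containing $t$, and set
\[
s_j=\min I_j(t)-\delta_j\quad(j\ge0),\qquad\ell_j=s_j-s_{j-1}\quad(j\ge1).
\]
Then
\begin{equation}\label{grid}
s_0=0,\qquad\ell_j\in\{\delta_j,2\delta_j\},\qquad\delta_j\le t-s_j<2\delta_j.
\end{equation}
Given a bounded measurable $a\colon[0,2r]\to H$, let $v_0=0$ and, for $j\ge1$,
\[
v_j=\frac1{\ell_j}\int_{s_{j-1}}^{s_j}e^{(s_j-\sigma)A}a_\sigma\,d\sigma,\qquad d_j=v_j-e^{\ell_jA}v_{j-1}.
\]
As functions of $t$, the quantities $s_j,\ell_j,v_j,d_j$ are constant on the intervals of generation $j$. Summation by parts gives
\begin{equation}\label{parts}
\sum_{j=1}^N(t-s_{j-1})e^{(t-s_j)A}d_j=\int_0^{s_N}e^{(t-\sigma)A}a_\sigma\,d\sigma+(t-s_N)e^{(t-s_N)A}v_N.
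\end{equation}
The increments $d_j$ satisfy a Carleson condition.

\begin{lemma}\label{lem_carleson}
There is an absolute constant $c_0$ with the following property. If $|a|\le R$, then $|d_j|\le2R$ and, for every interval $I\subset[r,2r[$ of generation $k\ge1$,
\[
\frac1{|I|}\int_I\sum_{j\ge k}|d_j(t)|^2\,dt\le c_0R^2.
\]
\end{lemma}

\begin{proof}
The bound $|d_j|\le2R$ is clear. It suffices to show that
\begin{equation}\label{square}
\sum_{j\ge2}\int_r^{2r}|d_j(t)|^2dt\le c\int_0^{2r}|a_\sigma|^2d\sigma
\end{equation}
with an absolute constant $c$. Indeed, $I=s_k+[\delta_k,2\delta_k[$. Applying \eqref{square} to $a(s_k+\cdot)$, with $\delta_k$ in place of $r$, bounds the mean over $I$ of the terms $j\ge k+2$ by $2cR^2$. Thus we can take $c_0=2c+8$.

Both sides of \eqref{square} are sums over the coordinates. We may therefore assume that $H=\R$ and $A=-\lambda\le0$. Extend $a$ by zero and write $\|\cdot\|$ for the norm of $L^2(\R)$. Let $m_j(t)$ be the mean of $a$ on $[s_{j-1},s_j]$, and put
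\[
N_j(t)=\frac1{\delta_j}\int_{t-8\delta_j}^ta_\sigma^2\,d\sigma,\qquad\text{so that}\quad\int_\R N_j\,dt=8\|a\|^2.
\]
For $j\ge2$, the number $d_j$ is the difference of the means of $e^{-\lambda(s_j-\sigma)}a_\sigma$ on $[s_{j-1},s_j]$ and on $[s_{j-2},s_{j-1}]$. These intervals have length at least $\delta_j$ and lie in $[t-8\delta_j,t]$. The Cauchy-Schwarz inequality gives
\[
d_j^2\le\frac{N_j}{2\lambda\delta_j},\qquad\big(d_j-(m_j-m_{j-1})\big)^2\le8^3(\lambda\delta_j)^2N_j.
\]
We use the first bound when $\lambda\delta_j>1$ and the second when $\lambda\delta_j\le1$. The resulting geometric series are bounded uniformly in $\lambda$. It remains to prove \eqref{square} with $m_j-m_{j-1}$ in place of $d_j$.

Let $E_j$ be the operator of averaging over the intervals of generation $j$, and let $\Delta_j\phi=\phi-\phi(\cdot-\delta_j)$. The functions $a^{(0)}=E_0a$ and $a^{(i)}=E_ia-E_{i-1}a$, $i\ge1$, are orthogonal. Since $a^{(i)}$ is constant on the intervals of generation $i$, we have $\|\Delta_ja^{(i)}\|^2\le4\cdot2^{i-j}\|a^{(i)}\|^2$ for $i\le j$. Both $m_j(t)$ and $m_{j-1}(t)$ are convex combinations of the numbers $E_ja(t-n\delta_j)$, $0\le n\le8$. Hence
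\[
\|m_j-m_{j-1}\|_{L^2(r,2r)}\le8\|\Delta_jE_ja\|\le16\sum_{i=0}^j2^{(i-j)/2}\|a^{(i)}\|.
\]
We conclude by Young's inequality for sequences and $\sum_i\|a^{(i)}\|^2\le\|a\|^2$.
\end{proof}

Let $\tau$ be uniform on $[r,2r[$ and independent of $\F$. Denote by $\pi_r^{x,a}$ the law of $(\tau,Y_\tau^{x,a})$. In the next theorem the uncontrolled law comes first in the entropy, so the estimate is a \emph{lower} bound for the controlled law.

\begin{theorem}\label{thm_ent}
There is $C_0$, depending only on $\kappa$ and $R$, such that
\[
\Ent\big(\pi_r^{y,0}\,\big|\,\pi_r^{x,a}\big)\le C_0
\]
for all $r\in\,]0,T/2]$, all $a\in\U_R$ and all $x,y\in H$ with $|x-y|\le r$.
\end{theorem}

\begin{proof}
We work on $[r,2r[\,\times\,\Omega$ with the probability $\hat\PP=r^{-1}dt\otimes\PP$, and we fix $N\ge1$.

\emph{Step 1: change of measure.}
Put $z_0=x-y$ and $z_j=(t-s_{j-1})d_j$ for $j\ge1$. For fixed $t$, the variable $z_j$ is $\F_{s_j}$-measurable. By \eqref{grid}, $|z_0|\le2\ell_1$ and $|z_j|\le8\ell_{j+1}|d_j|$. Write $W_j=W_{s_j,s_{j+1}}$ and define
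\begin{align*}
Y^N&=e^{tA}y+\sum_{j=0}^Ne^{(t-s_j)A}z_j+Z_{A,t}\\
&=e^{tA}y+\sum_{j=0}^Ne^{(t-s_{j+1})A}\big(W_j+e^{\ell_{j+1}A}z_j\big)+W_{s_{N+1},t}.
\end{align*}
Identity \eqref{parts} shows that
\begin{equation}\label{approx}
|Y^N-Y_t^{x,a}|\le4R\delta_N.
\end{equation}
By \eqref{kappa}, the measures $\mu_\ell^z$, $z\in H$, are equivalent. For each $\ell$ choose positive densities $q_\ell(z,\cdot)=d\mu^z_\ell/d\mu^0_\ell$ that are jointly Borel. Set
\[
\rho_j=q_{\ell_{j+1}}(-z_j,W_j),\qquad\Lambda_k=\prod_{j=0}^{k-1}\rho_j,\qquad\Q=\Lambda_{N+1}\hat\PP.
\]
For fixed $t$, the sequence $(\Lambda_k)_k$ is a martingale of mean one for $(\F_{s_k})_k$. Hence $\Q$ is a probability under which $t$ is uniform. Under $\Q$, the conditional law of $W_j+e^{\ell_{j+1}A}z_j$ given $t$ and $\F_{s_j}$ is $\mu^0_{\ell_{j+1}}$, for $j\le N$. The noise after $s_{N+1}$ is unchanged. Therefore $(t,Y^N)$ has law $\pi_r^{y,0}$ under $\Q$.

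For $1\le j\le N$, estimate \eqref{kappa} gives
\begin{equation}\label{onestep}
\E_\Q[\log\rho_j\,|\,t,\F_{s_j}]\le64\kappa|d_j|^2,\qquad\hat\E[-\log\rho_j\,|\,t,\F_{s_j}]\le64\kappa|d_j|^2.
\end{equation}
Adding the term $j=0$, we find
\begin{equation}\label{entQ}
\Ent(\Q|\hat\PP)\le4\kappa+64\kappa\Sigma,\qquad\text{where }\Sigma=\E_\Q\sum_{j=1}^N|d_j|^2<\infty.
\end{equation}
Lemma \ref{lem_carleson} bounds the mean of this sum under $\hat\PP$. We have to bound it under $\Q$, uniformly in $N$. The difficulty is that, under $\Q$, the past of the noise carries information about $t$.

\emph{Step 2: the information about $t$.}
Let $1\le k\le N$. Let $\mathcal G_k$ be the $\sigma$-field generated by the sets $I\times B$, where $I$ is of generation $k$ and $B\in\F_{s_k}$ for the value of $s_k$ on $I$. Note that $d_k$ is $\mathcal G_k$-measurable. Define the $\mathcal G_k$-measurable functions
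\[
\bar\Lambda_k=\frac1{\delta_k}\int_{I_k(t)}\Lambda_k(t')\,dt',\qquad D_k=\frac1{\delta_k}\int_{I_k(t)}\frac{\Lambda_k(t')}{\bar\Lambda_k}\log\frac{\Lambda_k(t')}{\bar\Lambda_k}\,dt'\ge0.
\]
Then $\bar\Lambda_k$ is the density of $\Q$ on $\mathcal G_k$. Let $\Lambda_k'$ and $z_j'$ be the values of $\Lambda_k$ and $z_j$ at the left endpoint of $I_k(t)$. The function $\Lambda'_k$ is also a $\mathcal G_k$-measurable probability density, so
\[
\Ent(\Lambda_k\hat\PP\,|\,\Lambda_k'\hat\PP)=\E_\Q[D_k]+\Ent(\bar\Lambda_k\hat\PP\,|\,\Lambda'_k\hat\PP)\ge\E_\Q[D_k].
\]
The times $s_0,\dots,s_k$ are constant on $I_k(t)$. Moreover $z_0=z_0'$, and $|z_j-z_j'|\le\delta_k|d_j|$ for $1\le j<k$. Applying \eqref{kappa} to each factor of $\Lambda_k/\Lambda_k'$ gives
\[
\E_\Q[D_k]\le\kappa\sum_{j=1}^{k-1}\frac{\delta_k^2}{\delta_{j+1}^2}\,\E_\Q|d_j|^2,\qquad\text{hence}\quad\sum_{k=1}^N\E_\Q[D_k]\le2\kappa\Sigma.
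\]
Put $D=16\kappa R^2$. Since $|d_k|^2\mathbf 1_{\{D_k>D\}}\le4R^2D_k/D$, it follows that
\begin{equation}\label{half}
\sum_{k=1}^N\E_\Q\big[|d_k|^2\mathbf 1_{\{D_k\le D\}}\big]\ge\frac\Sigma2.
\end{equation}

\emph{Step 3: the bound on $\Sigma$.}
Set
\[
\Theta=4e^{2D}c_0R^2,\qquad p_0=\frac14e^{-128\kappa\Theta},\qquad B_k=\Big\{\sum_{j=k}^N|d_j|^2\le\Theta\Big\}.
\]
We claim that
\begin{equation}\label{claim}
\E_\Q\big[|d_k|^2\mathbf 1_{B_k}\big]\ge p_0\,\E_\Q\big[|d_k|^2\mathbf 1_{\{D_k\le D\}}\big].
\end{equation}
We may assume that the right-hand side is positive. Let $\chi$ be the multiple of $|d_k|^2\mathbf 1_{\{D_k\le D\}}$ with $\E_\Q[\chi]=1$. For $k\le j\le N$, let $\tilde\rho_j=\rho_j$ if $\sum_{i=k}^j|d_i|^2\le\Theta$, and $\tilde\rho_j=1$ otherwise. For fixed $t$ this condition is $\F_{s_j}$-measurable. Thus
\[
m_0=\chi\bar\Lambda_k\hat\PP,\qquad m_1=\chi\Lambda_k\hat\PP,\qquad m_2=\chi\Lambda_k\,\tilde\rho_k\cdots\tilde\rho_N\,\hat\PP
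\]
are probability measures.

The density of $m_0$ is constant in $t$ on the intervals of generation $k$. Lemma \ref{lem_carleson}, applied for each $\omega$, gives $m_0(B_k^c)\le c_0R^2/\Theta=e^{-2D}/4$. Also $\Ent(m_1|m_0)=\E_\Q[\chi D_k]\le D$. By \eqref{ent_ineq}, $m_1(B_k^c)\le1/2$.

For fixed $t$, the density of $m_1$ is $\F_{s_k}$-measurable. The second bound in \eqref{onestep} and the definition of $\tilde\rho_j$ therefore give $\Ent(m_1|m_2)\le64\kappa\Theta$. Using \eqref{ent_ineq} again, with $m_1(B_k)\ge1/2$, we obtain $m_2(B_k)\ge p_0$. On $B_k$ we have $\tilde\rho_j=\rho_j$ for all $j$, so $m_2(B_k)=\E_\Q[\chi\mathbf 1_{B_k}]$. This proves \eqref{claim}.

By considering the first $k$ for which $B_k$ occurs, we see that $\sum_{k=1}^N|d_k|^2\mathbf 1_{B_k}\le\Theta$ everywhere. Summing \eqref{claim} and using \eqref{half}, we get $\Sigma\le2\Theta/p_0$.

\emph{Step 4: conclusion.}
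Let $\pi^N$ be the law of $(t,Y^N)$ under $\hat\PP$. By \eqref{entQ},
\[
\Ent(\pi_r^{y,0}|\pi^N)\le\Ent(\Q|\hat\PP)\le4\kappa+128\kappa\Theta/p_0=:C_0.
\]
By \eqref{approx}, $\pi^N\to\pi_r^{x,a}$ weakly. Lower semicontinuity of the entropy ends the proof.
\end{proof}

\section{The dimension-free H\"older estimate}

\begin{theorem}\label{thm_holder}
Assume Hypothesis \ref{hyp} and let $R>0$. There are $\theta\in(0,1/2]$ and $C>0$, depending only on $\kappa$ and $R$, with the following property. If $u\in\Sc(R,K)$ on $[t-\delta,t]\subset[0,T]$, with $\delta>0$, then
\begin{equation}\label{holder}
|u(t,x)-u(t,y)|\le C\Big(\frac{|x-y|}\delta\Big)^\theta\big(\|u(t-\delta)\|_0+K\delta\big),\qquad x,y\in H.
\end{equation}
In particular, \eqref{holder} holds for every mild solution with $|f|\le R|Du|+K$.
\end{theorem}

\begin{proof}
For $\sigma\in[0,\delta]$ and $r>0$ let
\[
\omega(\sigma,r)=\sup\big\{|u(t',x)-u(t',y)|:\ t'\in[t-\sigma,t],\ |x-y|\le r\big\}.
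\]
Put $\lambda=2+8R$ and $p=e^{-2C_0-1}$. We first prove that
\begin{equation}\label{decay}
\omega(\sigma,r)\le\Big(1-\frac p2\Big)\omega(\sigma+2r,\lambda r)+4Kr\qquad\text{if }\sigma+2r\le\delta.
\end{equation}
Fix $t',x,y$ as in the definition of $\omega(\sigma,r)$, and $\epsilon>0$. Let $a$ and $a'$ be controls given by Definition \ref{def_S} at $(t',x)$ and $(t',y)$. Write $\pi=\pi_r^{x,a}$, $\pi'=\pi_r^{y,a'}$ and $\phi(s,z)=u(t'-s,z)$. Averaging \eqref{classS} over $s\in[r,2r[$ gives
\begin{equation}\label{avg}
u(t',x)-u(t',y)\le\int\phi\,d\pi-\int\phi\,d\pi'+4Kr+2\epsilon.
\end{equation}

The measures $\pi$ and $\pi'$ overlap. To see this, let $\pi_0=\pi_r^{y,0}$, $\psi=d\pi_0/d\pi$ and $\psi'=d\pi_0/d\pi'$. By Theorem \ref{thm_ent}, $\int\log^+\psi\,d\pi_0\le C_0+1/e$, and the same holds for $\psi'$. The measure $m=\max(\psi,\psi')^{-1}\pi_0$ satisfies $m\le\pi$ and $m\le\pi'$. By Jensen's inequality, its mass is at least $p$.

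The two measures can also be coupled at a short distance. The pair $(\tau,Z_{A,\tau})$ has the same law on the two stochastic bases. Gluing along this pair, we obtain $\xi=(\tau,Y)$ and $\xi'=(\tau,Y')$, with laws $\pi$ and $\pi'$, such that
\[
|Y-Y'|\le|x-y|+2R\tau\le\lambda r/2.
\]
Let $\bar\omega=\omega(\sigma+2r,\lambda r)$ and $\zeta=\bar\omega-\phi(\xi)+\phi(\xi')\ge0$. For $m$-almost every $w$, using regular conditional laws,
\[
\E[\zeta\,|\,\xi=w]+\E[\zeta\,|\,\xi'=w]=2\bar\omega+\E[\phi(\xi')\,|\,\xi=w]-\E[\phi(\xi)\,|\,\xi'=w]\ge\bar\omega.
\]
Indeed, both conditional laws are carried by points that have the same time coordinate as $w$ and lie within $\lambda r/2$ of it. We integrate with respect to $m$. Since $\zeta\ge0$, $m\le\pi$ and $m\le\pi'$, we find $2\E[\zeta]\ge p\bar\omega$. This says that $\int\phi\,d\pi-\int\phi\,d\pi'\le(1-p/2)\bar\omega$. Together with \eqref{avg} and the symmetry in $x,y$, it proves \eqref{decay}.

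Choose $\theta\in(0,1/2]$ with $1-p/2\le\lambda^{-\theta}$, and let $r=|x-y|>0$. If $2r>\delta$, then \eqref{holder} follows from \eqref{maxp}. Otherwise let $r_i=\lambda^ir$, and let $n$ be the largest integer with $2r_n\le\delta$. Since $2\sum_{i<n}r_i\le\delta$, we can apply \eqref{decay} $n$ times:
\[
\omega(0,r)\le2\lambda^{-n\theta}\|u\|_0+4Kr\sum_{i<n}\lambda^{i(1-\theta)}\le\lambda^{-n\theta}\big(2\|u\|_0+5K\delta\big).
\]
Now $\lambda^{-n}\le2\lambda r/\delta$, and \eqref{maxp} bounds $\|u\|_0$. This gives \eqref{holder}.
\end{proof}

\section{Mild solutions of the critical HJB equation}

In this section $\theta$ is the exponent of Theorem \ref{thm_holder} for $R=L$, and $\vartheta=\eta\theta$. We begin with a priori estimates.

\begin{lemma}\label{lem_apriori}
Assume Hypothesis \ref{hyp_ham}, and let $u$ be a mild solution of \eqref{hjb}. There is $C=C(\kappa,L,K,M,\eta,T)$ such that
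\begin{equation}\label{apriori}
\|u(t)\|_0+t\|Du(t)\|_0+t^{1+\vartheta}[Du(t)]_\vartheta\le C(1+\|h\|_0),\qquad t\in\,]0,T].
\end{equation}
Moreover, if $t\ge t_*>0$, $m<\dim H$ and $\delta,\rho\in\,]0,t_*/2]$, then
\begin{equation}\label{tail}
\|Du(t)-\Pi_mDu(t)\|_0\le C_*\big(e^{-\gamma_{m+1}\delta}+\delta\rho^{\eta-1}+\rho^\vartheta\big),
\end{equation}
where $C_*$ depends only on the same constants, $\|h\|_0$ and $t_*$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_S}, $u\in\Sc(L,K)$, so $\|u\|_0\le\|h\|_0+KT$. Fix $0<\delta<t$ and let $G=\sup_{s\in[t-\delta,t]}\|Du(s)\|_0$. For $k\in H$ put
\begin{equation}\label{incr}
w(s,x)=u(s,x+k_s)-u(s,x),\qquad k_s=e^{(t-s)A}k.
\end{equation}
Since $(P_{s-\sigma}\phi)(x+k_s)=P_{s-\sigma}[\phi(\cdot+k_\sigma)](x)$, the function $w$ is a mild solution on $[t-\delta,t]$ with source
\[
\Ham(s,x+k_s,Du(s,x+k_s))-\Ham(s,x,Du(s,x)).
\]
By Hypothesis \ref{hyp_ham} and Lemma \ref{lem_S},
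\begin{equation}\label{wS}
w\in\Sc\big(L,M(1+G)|k|^\eta\big),\qquad\|w(s)\|_0\le G|k_s|.
\end{equation}
Let $0<|k|\le\delta$. We apply \eqref{holder} to $w$, at the points $x+k$ and $x$, on the interval $[t-\delta',t]$ with $\delta'=\delta^\eta|k|^{1-\eta}\le\delta$. This gives
\[
|u(t,x+2k)-2u(t,x+k)+u(t,x)|\le C(1+G)|k|\,(|k|/\delta)^\vartheta.
\]
Replace $k$ by $2^{-i-1}k$, multiply by $2^i$ and sum over $i\ge0$. The second differences telescope, and we obtain
\begin{equation}\label{taylor}
|u(t,x+k)-u(t,x)-\langle Du(t,x),k\rangle|\le C(1+G)|k|\,(|k|/\delta)^\vartheta,\qquad|k|\le\delta.
\end{equation}

Fix $t_*>0$. The number $N=\sup_{t\in]t_*,T]}(t-t_*)\|Du(t)\|_0$ is finite by Definition \ref{def_mild}. In \eqref{taylor} take $\delta=(t-t_*)/2$, so that $G\le N/\delta$, and $|k|=\epsilon\delta$ with $\epsilon\le1$. Then
\[
N\le4\epsilon^{-1}\|u\|_0+2C\epsilon^\vartheta(T+N).
\]
We choose $\epsilon$ with $2C\epsilon^\vartheta\le1/2$ and let $t_*\to0$. This proves the gradient bound in \eqref{apriori}.

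Next take $\delta=t/2$ and $|k|=|x-y|\le t/4$. Use \eqref{taylor} at $y$ with increment $k$, and at $x$ with increments $y-x+k$ and $y-x$. The values of $u$ cancel, leaving
\[
|\langle Du(t,y)-Du(t,x),k\rangle|\le C(1+\|h\|_0)\,t^{-1-\vartheta}|k|^{1+\vartheta}.
\]
For $|x-y|>t/4$ the gradient bound suffices. This completes \eqref{apriori}.

Finally, let $\Pi_mk=0$ and $|k|=\rho$. By \eqref{wS} and \eqref{maxp},
\[
\|w(t)\|_0\le G\rho e^{-\gamma_{m+1}\delta}+M(1+G)\delta\rho^\eta.
\]
Since $|\langle Du(t,x),k\rangle|\le|w(t,x)|+[Du(t)]_\vartheta\,\rho^{1+\vartheta}$, estimate \eqref{tail} follows.
\end{proof}

\begin{theorem}\label{thm_hjb}
Assume Hypotheses \ref{hyp} and \ref{hyp_ham}. For every $h\in C_b(H)$, equation \eqref{hjb} has a unique mild solution $u$. It satisfies \eqref{apriori}, with $\vartheta$ and $C$ independent of the dimension of $H$.
\end{theorem}

\begin{proof}
The difference of two solutions belongs to $\Sc(L,0)$ by Lemma \ref{lem_S}, so it vanishes by \eqref{maxp}. In view of Lemma \ref{lem_apriori}, only existence remains to be proved.

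On $H_n=\Pi_nH$ consider the noise $\Pi_nZ+n^{-1}B^n$, where $B^n$ is an independent standard Brownian motion in $H_n$. Its stochastic convolution is $\Pi_nZ_{A,s}+G^n_s$, with $G_s^n$ Gaussian and $\E|G_s^n|^2\le s/n$. Projecting and adding an independent variable do not increase relative entropy. Hence Hypothesis \ref{hyp} holds on $H_n$ with the same $\kappa$.

Because of the Gaussian part, the corresponding semigroup satisfies $\|DP^n_t\phi\|_0\le C_nt^{-1/2}\|\phi\|_0$, and $DP^n_t\phi(x)$ is jointly continuous for $t>0$. The usual contraction argument, as in \cite[Theorem 4.2]{BGPZ}, applies in the space of bounded continuous functions for which $t^{1/2}Du$ is bounded and continuous on $]0,T]\times H_n$. It gives a mild solution $u_n$ for the restrictions of $\Ham$ and $h$ to $H_n$. We extend it by $u_n(t,x)=u_n(t,\Pi_nx)$. Estimates \eqref{apriori} and \eqref{tail} hold for $u_n$, uniformly in $n$.

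Any process on $H_n$ that starts from $\Pi_nx$ and has a control bounded by $L$ is, at time $s$, within distance
\[
\zeta_{n,s}(x)=|e^{sA}x-x|+Ls+|Z_{A,s}|+|G^n_s|
\]
of $\Pi_nx$. This variable tends to zero in probability as $(s,x)\to(0,x_0)$, uniformly in $n$, for every $x_0$. Since $u_n\in\Sc(L,K)$, for $t-s\ge t_*>0$ we have
\[
|u_n(t,x)-u_n(t-s,x)|\le Ks+C_*\E[\min(1,\zeta_{n,s}(x))].
\]
Together with \eqref{apriori}, this shows that $(u_n)$ is equicontinuous at each point of $]0,T]\times H$.

For $t\ge t_*$, the right-hand side of \eqref{tail} can be made arbitrarily small by choosing first $\rho$, then $\delta$, then $m$. So the gradients $Du_n$ take values in a fixed compact subset of $H$. By \eqref{apriori}, each coordinate of $Du_n$ is uniformly approximated by difference quotients of $u_n$. Therefore $(Du_n)$ is equicontinuous as well. By the Arzel\`a-Ascoli theorem, along a subsequence, $u_n\to u$ and $Du_n\to Du$ uniformly on compact subsets of $]0,T]\times H$. The limits are continuous and satisfy \eqref{apriori}. Since $e^{sA}\Pi_nx+\Pi_nZ_{A,s}+G^n_s\to e^{sA}x+Z_{A,s}$ in probability, dominated convergence gives \eqref{mild2} for $u$, with source $\Ham(t,x,Du)$.

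To check the initial condition, fix $x_0$ and let $\omega_h(\rho)=\sup_{|z-x_0|\le\rho}|h(z)-h(x_0)|$. Taking $s=t$ in \eqref{classS} gives
\[
|u_n(t,x)-h(x_0)|\le Kt+\E\big[\omega_h\big(|\Pi_nx-x_0|+\zeta_{n,t}(x)\big)\big].
\]
Let $n\to\infty$ and then $(t,x)\to(0,x_0)$. We see that $u$ extends continuously to $t=0$, with $u(0)=h$.
\end{proof}

For cylindrical stable noise, these estimates characterize condition \eqref{crit}.

\begin{theorem}\label{thm_sharp}
Let $A$ satisfy Hypothesis \ref{hyp}(i), and let $Z$ be given by \eqref{noise} with $\alpha\in(0,2]$. The following are equivalent.
\begin{enumerate}[(a)]
\item Condition \eqref{crit} holds for some $\bar C>0$.
\item For every $R>0$, estimate \eqref{holder} holds on $\Sc(R,K)$ for some $\theta,C>0$.
\item For every $\Ham$ as in Hypothesis \ref{hyp_ham} and every $h\in C_b(H)$, equation \eqref{hjb} has a mild solution with $t\|Du(t)\|_0\le C(1+\|h\|_0)$, where $C$ does not depend on $h$.
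\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_stable} and Theorems \ref{thm_holder} and \ref{thm_hjb}, (a) implies (b) and (c). Conversely, apply (b) to $P_th$, or (c) to $\Ham=0$. In both cases there are $\theta,C>0$ such that
\[
|P_th(x)-P_th(0)|\le C(|x|/t)^\theta\qquad\text{if }\|h\|_0\le1.
\]
Take $h(z)=\sin(\langle z,e_n\rangle/c_n(t))$ and $x=e^{\gamma_nt}c_n(t)e_n$, with $c_n(t)$ as in \eqref{cn}. The left-hand side equals $e^{-1}\sin1$. Hence $e^{\gamma_nt}c_n(t)\ge ct$ for some $c>0$. Since $c_n(t)\le\beta_nt^{1/\alpha}$, we find
\[
\beta_n\ge c\,t^{1-\frac1\alpha}e^{-\gamma_nt},\qquad t\in\,]0,T].
\]
Letting $t\to0$ forces $\alpha\ge1$. The choice $t=T/(1+\gamma_n)$ gives the rest of \eqref{crit}.
\end{proof}

\begin{remark}\label{rem_g}
In Hypothesis \ref{hyp_ham}, H\"older continuity in $x$ cannot be replaced by uniform continuity. Take $H=\R$, $A=0$, $\alpha=\beta_1=1$, $h=0$ and $\Ham=g$, where $g(x)=\sum_{k\ge2}\frac{\sin kx}{k\log k}$. This series converges uniformly. Equation \eqref{mild} gives $u(t,x)=\sum_{k\ge2}(1-e^{-kt})\frac{\sin kx}{k^2\log k}$, and $u(t,x)/x\to\infty$ as $x\to0$ for every $t>0$.
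\end{remark}

\section{The Verification Theorem and the optimal feedback}

We return to \eqref{state}--\eqref{cost}. Throughout this section, $F$ is bounded and Lipschitz, $h\in C_b(H)$, and $g$ is bounded and H\"older continuous. We denote by $u$ the mild solution of \eqref{hjb} for the Hamiltonian \eqref{ham}. To solve the closed loop equation path by path, we first improve the regularity of $Du$.

\begin{lemma}\label{lem_loglip}
Let $g$ be bounded and Lipschitz. For each $t_*>0$ there is $C$ such that
\[
|Du(t,x)-Du(t,y)|\le C|x-y|\log\big(e+|x-y|^{-1}\big),\qquad t\in[t_*,T],\quad x\ne y.
\]
\end{lemma}

\begin{proof}
Fix $t\ge t_*$ and $k\in H$. The constants below do not depend on them. Put $\epsilon_j=2^{-j-1}t_*$ and define $w$ on $[t-\epsilon_0,t]$ by \eqref{incr}. Its source is $\langle b,Dw\rangle+f_0$, where
\begin{align*}
b(s,x)&=F(x)+\int_0^1D\Psi\big(Du(s,x)+\xi Dw(s,x)\big)\,d\xi,\\
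f_0(s,x)&=g(x+k_s)-g(x)+\langle F(x+k_s)-F(x),Du(s,x+k_s)\rangle.
\end{align*}
By \eqref{apriori}, $|f_0|\le C|k|$. Moreover $b$ is continuous, and $\|b(s)\|_0+[b(s)]_\vartheta\le C$. Thus Theorem \ref{thm_hjb} applies to the Hamiltonian $\langle b(s,x),p\rangle$ on subintervals of $[t-\epsilon_0,t]$. By linearity, every solution $v$ of this equation on $[t-\epsilon_j,t]$ satisfies
\begin{equation}\label{lingrad}
\|Dv(t)\|_0\le C\epsilon_j^{-1}\|v(t-\epsilon_j)\|_0.
\end{equation}
Let $w_j$ be the solution on $[t-\epsilon_j,t]$ with initial datum $w(t-\epsilon_j)$. By Lemma \ref{lem_S} and \eqref{maxp}, $|w-w_j|\le C|k|\epsilon_j$ on that interval. Applying \eqref{lingrad} to $w_0$ and to $w_{j+1}-w_j$, we get
\[
\|Dw_0(t)\|_0\le C|k|,\qquad\|Dw_{j+1}(t)-Dw_j(t)\|_0\le C|k|.
\]
Hence, for every $n\ge0$,
\[
|w(t,x)-w(t,y)|\le C|k|\big(2^{-n}+(n+1)|x-y|\big).
\]
Choose the least $n$ with $2^{-n}\le|x-y|$. Then divide by $|k|$ and let $k\to0$ along an arbitrary direction.
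\end{proof}

\begin{theorem}\label{thm_control}
Assume Hypothesis \ref{hyp}. Let $F$ be bounded and Lipschitz, $h\in C_b(H)$, and $g$ bounded and H\"older continuous. Let $t\in[0,T[$ and $x\in H$.
\begin{enumerate}[(i)]
\item We have $V(t,x)=u(T-t,x)$. For every $a\in\U_R$, with $p_s=Du(T-s,X_s^{t,x,a})$,
\begin{equation}\label{fund}
J(t,x,a)=u(T-t,x)+\E\int_t^T\Big(\langle p_s,a_s\rangle+\frac12|a_s|^2-\Psi(p_s)\Big)ds.
\end{equation}
\item If $g$ is also Lipschitz, then the closed loop equation
\begin{equation}\label{closed}
dX_s=\big(AX_s+F(X_s)+D\Psi(Du(T-s,X_s))\big)ds+dZ_s,\qquad X_t=x,
\end{equation}
has a unique predictable mild solution $X^*$ on the given stochastic basis. The control $a_s^*=D\Psi(Du(T-s,X_s^*))$, $s\in[t,T[$, is optimal. Every optimal control equals $a^*$ for $ds\otimes\PP$-almost every point of $[t,T]\times\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
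Apply Lemma \ref{lem_dynkin} on $[t,T-\epsilon]$, after a time shift, with the control $F(X^{t,x,a})+a$. The integrand in \eqref{fund} is nonnegative, and $\E[u(\epsilon,X_{T-\epsilon})]\to\E[h(X_T)]$ by Lemma \ref{lem_tight}. Letting $\epsilon\to0$, we obtain \eqref{fund} by monotone and dominated convergence. Note that the integrand vanishes exactly when $a_s=D\Psi(p_s)$.

Suppose now that $g$ is Lipschitz, and let $b(s,z)=F(z)+D\Psi(Du(T-s,z))$. For $Y=X-W_{t,\cdot}$, equation \eqref{closed} becomes
\[
Y_s=e^{(s-t)A}x+\int_t^se^{(s-\sigma)A}b(\sigma,Y_\sigma+W_{t,\sigma})\,d\sigma.
\]
The field $b$ is bounded. By Lemma \ref{lem_loglip}, on $[t,T-\epsilon]$ it has the modulus of continuity $\varphi(\rho)=C\rho\log(e+1/\rho)$. This function is increasing and $\int_0^1d\rho/\varphi(\rho)=\infty$.

Fix $\omega$ and let $Y^n$ be the Picard iterates starting from $e^{(s-t)A}x$. They are uniformly bounded. By Fatou's lemma, the function
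\[
\Delta(s)=\limsup_{n,m\to\infty}\,\sup_{\sigma\in[t,s]}|Y^n_\sigma-Y^m_\sigma|
\]
satisfies $\Delta(s)\le\int_t^s\varphi(\Delta(\sigma))\,d\sigma$. Osgood's lemma gives $\Delta=0$ on $[t,T-\epsilon]$. The same inequality for the difference of two solutions gives uniqueness. The limit of the iterates is continuous and adapted, and it extends to $s=T$ because $b$ is bounded. This defines $X^*$.

Extend $a^*$ by zero outside $[t,T[$. Then $a^*\in\U_R$ and $X^*=X^{t,x,a^*}$. By \eqref{fund}, $J(t,x,a^*)=u(T-t,x)=V(t,x)$. If $a$ is any optimal control, the integrand in \eqref{fund} vanishes almost everywhere. So $X^{t,x,a}$ solves \eqref{closed}, and $a=a^*$ almost everywhere. This proves (ii), and also (i) for Lipschitz $g$.

A bounded H\"older function $g$ is the uniform limit of bounded Lipschitz functions $g_n$, for instance of its inf-convolutions. Replacing $g$ by $g_n$ changes $V$ by at most $T\|g-g_n\|_0$. By Lemma \ref{lem_S} and \eqref{maxp}, the same bound holds for the change in $u$. Therefore $V(t,x)=u(T-t,x)$ in this case too.
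\end{proof}

\end{document}
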